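\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hz}{\mathbb{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{ppt}{Proposition}
\theoremstyle{definition}
\newtheorem{dft}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{rmk}{Remark}
\newtheorem{notat}{Notation}

\begin{document}

\title[Weighted shrinkage without moment assumptions]{Non-linear shrinkage and eigenvector overlap for weighted sample covariance without moment assumptions}
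\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Ledoit--P\'ech\'e functionals of a weighted sample covariance whose noise has independent entries with no finite moment required. The population matrix and the weight matrix are arbitrary bounded non-negative matrices. The scalar fixed point of the classical theory becomes a diagonal matrix with independent random entries, whose laws are the unique solution of a closed equation. The error bound is non-asymptotic. It has the optimal order $n^{-1/2}$ for all centered noise of unit variance, and also for infinite-variance noise of tail index larger than $4/3$. We deduce oracle shrinkage formulas. In every stable domain of attraction the equation reduces to two scalar unknowns, and the Gaussian domain gives back the theorem of Oriol.
\end{abstract}

\maketitle

\section*{Introduction}
When the dimension $n$ is comparable to the number $N$ of samples, the sample covariance $B_n$ is a poor estimator of the population covariance $T_n$. Non-linear shrinkage keeps the eigenvectors of $B_n$ and corrects its eigenvalues. Ledoit and P\'ech\'e \cite{LP} obtained the optimal correction from the functionals
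\[
\Theta_n^g(z)=\frac1n\tr\big((B_n-z)^{-1}g(T_n)\big).
\]
Oriol \cite[Theorem 2.2]{Oriol} extended their result to samples carrying diagonal weights. Suppose that $n/N\to c$, and that the population spectrum and the weights have limiting laws $H$ and $D$. For standardized independent noise with bounded $12^{th}$ moments, he proved that almost surely
\begin{equation}\label{classical}
\Theta_n^g(z)\to-\frac1z\int\frac{g(\tau)\,dH(\tau)}{1+\tau X(z)},\qquad
X(z)=-\int\frac{\delta\,dD(\delta)}{z-\delta c\int\frac{\tau}{1+\tau X(z)}dH(\tau)}.
\end{equation}
He examined heavier tails by simulation. For $g=1$ the limit was already known \cite{Zhang}, and related shrinkage formulas appear in \cite{BABP,BJ}.

This theory has been refined in several directions. Individual overlaps are understood in the unweighted case when all moments are finite \cite{LinPan,DLY}. There are local laws for separable models \cite{Yang,WQ} and non-separable ones \cite{FMPW}, and quantitative resolvent approximations \cite{Louart,Deitmar,SD}. In these works the deterministic equivalent is of Mar\v{c}enko--Pastur type. For sparse or infinite-variance noise such an equivalent is wrong, so that a different formula is needed.

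For heavy tails, the limiting spectrum was predicted in \cite{CB} and established in \cite{BAG}. Belinschi, Dembo and Guionnet \cite{BDG} treated white covariance matrices, variance profiles and diagonal perturbations. Recursive distributional equations for resolvents of sparse and heavy-tailed matrices are found in \cite{BL,BCC}, and fluctuations of order $n^{-1/2}$ in \cite{BGM}.

The closest results for non-diagonal deformations come from free probability. Male \cite{Male} gave a combinatorial formula for the limiting joint moments of heavy Wigner matrices and deterministic matrices that converge as traffics, with applications to covariance and L\'evy matrices. He showed that the limit depends on more than the spectra. Au, C\'ebron, Dahlqvist, Gabriel and Male \cite{ACDGM} proved asymptotic freeness over the diagonal. This yields a diagonal subordination function, computed from a realization of the matrices. Imbert \cite{Imbert} obtained rates for that approximation, for sums involving a permutation invariant matrix.

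We extend \eqref{classical} to noise with no finite moment. Our equation involves only $T_n$, the weight matrix $W_n$ and the laws of the entries, and it has a unique solution at each $z$. The entries need not be identically distributed, $W_n$ need not be diagonal, and nothing is assumed to converge. We obtain the optimal rate $n^{-1/2}$ in a range that includes infinite variance. To our knowledge, no such characterization of $\Theta_n^g$ was available outside the Mar\v{c}enko--Pastur regime.

The proof interpolates between $m$ independent copies of the model and a random lift that mixes these copies. The cost of the interpolation does not depend on $m$. We then let $m\to\infty$ with $n$ fixed, so that the lift becomes a tree on which the equation is exact. In this way the rate requires no stability estimate for the equation. Interpolation between a system and independent subsystems is borrowed from spin glass theory \cite{GT,BGT}. The tree recursion follows \cite{BL,BCC}, and the idea that subordination takes place over the diagonal is due to \cite{ACDGM}.

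\section{Notation and hypotheses}

\begin{notat}[The model]
Let $Z_n$ be an $n\times N$ matrix with independent real or complex entries, whose laws may depend on $i,j,n$. We set
\[
x_{ij}=\frac{(Z_n)_{ij}}{\sqrt N},\qquad B_n=\frac1N T_n^{1/2}Z_nW_nZ_n^*T_n^{1/2}.
\]
The eigenpairs of $B_n$ are $(\lambda_i,u_i)$ and those of $T_n$ are $(\tau_j,v_j)$. The empirical spectral law of a Hermitian matrix $U$ is $F^U$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and we often drop the index $n$. When the variance is infinite, $T_n$ is a scatter matrix.
\end{notat}

\begin{as}
There is a constant $\kappa\ge1$ such that:
\begin{itemize}
\item[A1:] $\kappa^{-1}\le n/N\le\kappa$.
\item[A2:] $T_n$ and $W_n$ are deterministic and Hermitian, with spectra in $[0,1]$.
\item[A3:] $\E\min(|x_{ij}|^2,1)\le\kappa/n$ and $|\E[x_{ij}\one_{|x_{ij}|\le1}]|\le\kappa/n$ for all $i,j$.
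\end{itemize}
For asymptotic statements we add:
\begin{itemize}
\item[A4:] $\lim_{\ell\to\infty}\limsup_{n\to\infty} n\max_{i,j}\Prob(|x_{ij}|>\ell)=0$.
\end{itemize}
\end{as}

Any other uniform bound in A2 reduces to $1$ by rescaling $z$. Random $T_n,W_n$ independent of $Z_n$ are covered by conditioning.

\begin{notat}[The rate]
For $k=1,2$, let $\omega_k(\ell)=n\max_{i,j}\E[|x_{ij}|^k\one_{1<|x_{ij}|\le\ell}]$. We define
\[
\varepsilon_n=\inf_{\ell\ge1}\Big\{n\max_{i,j}\Prob(|x_{ij}|>\ell)+\frac{1+\omega_1(\ell)}{\sqrt n}+\frac{\omega_2(\ell)^2}{n}\Big\}.
\]
\end{notat}

Under A3 we have $\omega_k(\ell)\le\kappa\ell^k$, so A4 implies $\varepsilon_n\to0$. For $p\in(0,2]$, the choice $\ell=n^{1/(4-p)}$ gives
\begin{equation}\label{rate}
\max_{i,j}\E[|x_{ij}|^p\one_{|x_{ij}|>1}]\le\frac\kappa n
\quad\Longrightarrow\quad
\varepsilon_n\le4\kappa^2\,n^{-\min\left(\frac12,\frac p{4-p}\right)}.
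\end{equation}

\begin{ex}[Finite variance]\label{exvar}
Under A1, any noise $Z_n$ with centered entries of unit variance satisfies A3, A4 and $\varepsilon_n=O(n^{-1/2})$. No Lindeberg condition is needed.
\end{ex}

\begin{ex}[Regularly varying tails]\label{exstable}
Let $Y_{ij}$ be independent copies of $Y$, where $\Prob(|Y|>s)$ is regularly varying with index $-\alpha$ and $0<\alpha<2$. Define $b_N$ by $N\E[1-e^{-|Y|^2/b_N^2}]=1$, and let
\[
x_{ij}=\big(Y_{ij}-\E[Y\one_{|Y|\le b_N}]\big)/b_N.
\]
The centering changes $B_n$ by a matrix of rank at most two. By Karamata's theorem it shifts $x_{ij}$ by $o(N^{-1/2})$, and A3, A4 and the premise of \eqref{rate} hold for each $p<\alpha$, with a suitable $\kappa$. Thus $\varepsilon_n$ decays polynomially for every $\alpha$, and $\varepsilon_n=O(n^{-1/2})$ if $\alpha>4/3$.
\end{ex}

\begin{notat}[Spectral parameter]
For $z\in\C_+\cup(-\infty,0)$, let $\zeta$ be the square root of $z$ in $\C_+$, and let $\eta=\Im\zeta$. We use the half-plane and the cone
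\[
\Hz=\{w:\Im(\zeta w)>0\},\qquad \cC_z=\{w_1-w_2/z:w_1,w_2\ge0\}\subset\Hz\cup\{0\}.
\]
For $U\in\{T,W\}$ and a diagonal matrix $\mathbf D$ of the same size with entries in $\overline\Hz$, we set
\[
Q_U(\mathbf D)=-\frac1z\big(I+U^{1/2}\mathbf DU^{1/2}\big)^{-1},\qquad R_U(\mathbf D)=U^{1/2}Q_U(\mathbf D)U^{1/2}.
\]
\end{notat}

\section{Characterization of $\Theta^g$ for general noise}

\begin{dft}[$\Theta_n^A$]
For a deterministic $n\times n$ matrix $A$, let $\Theta_n^A(z)=\frac1n\tr\big(A(B_n-z)^{-1}\big)$. The choice $A=g(T_n)$ gives $\Theta_n^g$.
\end{dft}

The number $X(z)$ in \eqref{classical} is replaced by the following random matrix $\bX$.

\begin{dft}[The fixed point equation]
Let $\pi_1,\dots,\pi_n$ and $\tilde\pi_1,\dots,\tilde\pi_N$ be probability laws on $\cC_z$. Define diagonal matrices $\bX$ and $\tilde\bX$, of sizes $n$ and $N$, with entries
\begin{equation}\label{poisson}
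\bX_i=\sum_{j=1}^N\sum_{k=1}^{\nu_{ij}}|x_{ijk}|^2\,\tilde r_{ijk},\qquad
\tilde\bX_j=\sum_{i=1}^n\sum_{k=1}^{\tilde\nu_{ij}}|\tilde x_{ijk}|^2\,r_{ijk}.
\end{equation}
Here $\nu_{ij},\tilde\nu_{ij}$ are Poisson with mean $1$, $x_{ijk},\tilde x_{ijk}$ have the law of $x_{ij}$, $r_{ijk}\sim\pi_i$ and $\tilde r_{ijk}\sim\tilde\pi_j$. All these variables are independent. The equation is
\begin{equation}\label{fixed}
\pi_i=\Law\big(R_T(\bX)_{ii}\big)\quad(i\le n),\qquad
\tilde\pi_j=\Law\big(R_W(\tilde\bX)_{jj}\big)\quad(j\le N).
\end{equation}
\end{dft}

\begin{thm}[Deterministic equivalent]\label{main}
Assume A1--A3, and let $z\in\C_+\cup(-\infty,0)$. Equation \eqref{fixed} has a unique solution. For this solution, set
\[
M_n(z)=-\frac1z\,\E\Big[\big(I+T_n^{1/2}\bX T_n^{1/2}\big)^{-1}\Big].
\]
There is a constant $C$, depending only on $\kappa$, such that
\begin{equation}\label{bias}
\frac1n\big\|\E(B_n-z)^{-1}-M_n(z)\big\|_1\le\frac{C\,\varepsilon_n}{|\zeta|\,\eta\,\min(\eta,1)^4}.
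\end{equation}
Moreover, for each $A$ and $t>0$, with probability at least $1-4e^{-t^2}$,
\begin{equation}\label{deviation}
\Big|\Theta_n^A(z)-\frac1n\tr\big(AM_n(z)\big)\Big|\le\frac{C\|A\|}{|\zeta|\,\eta}\Big(\frac{\varepsilon_n}{\min(\eta,1)^4}+\frac t{\sqrt n}\Big).
\end{equation}
In particular, if A4 holds and $\sup_n\|A_n\|<\infty$, the left side of \eqref{deviation} tends to $0$ almost surely.
\end{thm}

Appendix \ref{apxA} contains the proof. By \eqref{rate}, the error at fixed $z$ is of order $n^{-1/2}$ as soon as $p\ge4/3$. Section \ref{sharp} shows that this order cannot be improved.

\section{Oracle shrinkage formulas and eigenvector overlap}

We estimate a Hermitian matrix $A$ by $f(B_n)=\sum_if(\lambda_i)u_iu_i^*$. The next result identifies the best function $f$.

\begin{thm}[Oracle shrinkage]\label{shrink}
Assume A1--A4. There is a measure $\bF_n$ on $[0,\infty)$, with values in the non-negative matrices and total mass $I$, such that $M_n(z)=\int(\lambda-z)^{-1}d\bF_n(\lambda)$. Let $A=A_n$ be Hermitian and uniformly bounded, and set
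\[
F_n^\circ=\frac1n\tr\bF_n,\qquad h_n^A=\frac{d\tr(A\bF_n)}{d\tr\bF_n}.
\]
Almost surely, for every continuous $f:[0,\infty)\to\R$ with a finite limit at infinity,
\begin{align}
\frac1n\sum_if(\lambda_i)\,u_i^*Au_i&=\int fh_n^A\,dF_n^\circ+o(1),\label{overlap}\\
\frac1n\|f(B_n)-A\|_F^2&=\frac1n\tr A^2-\int(h_n^A)^2dF_n^\circ+\int(f-h_n^A)^2dF_n^\circ+o(1).\label{loss}
\end{align}
\end{thm}

The proof is in Appendix \ref{apxB}. The deterministic part of \eqref{loss} is minimized by $h_n^A$. Hence $h_n^{T}$ is the oracle shrinkage function for the covariance. If $T_n^{-1}$ is uniformly bounded, $h_n^{T^{-1}}$ is the one for the precision matrix.

For $A=g(T_n)$, the left side of \eqref{overlap} equals $\frac1n\sum_{i,j}|u_i^*v_j|^2f(\lambda_i)g(\tau_j)$. In this averaged sense, the overlap $n|u_i^*v_j|^2$ is described by the density $d(v_j^*\bF_nv_j)/dF_n^\circ$ at $\lambda_i$.

\section{Analytical formulas in stable domains of attraction}

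Fix $\gamma\in(0,1]$, and consider the hypothesis
\begin{itemize}
\item[A5:] $\displaystyle\frac1{nN}\sum_{i,j}\Big|N\,\E\big[1-e^{-t|x_{ij}|^2}\big]-t^\gamma\Big|\to0$ for every $t\ge0$.
\end{itemize}
In Example \ref{exstable}, A5 holds with $\gamma=\alpha/2$. This is Karamata's Tauberian theorem; the shift $o(N^{-1/2})$ is harmless because $x\mapsto(1-e^{-t|x|^2})^{1/2}$ is Lipschitz. In Example \ref{exvar}, Lindeberg's condition implies A5 with $\gamma=1$, since $0\le s-1+e^{-s}\le\min(s,s^2)$.

Let $S>0$ be the stable variable with $\E e^{-tS}=e^{-t^\gamma}$, so that $S=1$ when $\gamma=1$. Let $\bS$ be a diagonal matrix of independent copies of $S$, of the appropriate size. Using principal powers, define
\[
\varphi_U(w)=\Big(\frac1N\sum_k\E\big[(R_U(w\bS)_{kk})^\gamma\big]\Big)^{1/\gamma},\qquad w\in\overline\Hz.
\]

\begin{thm}[Scalar equation]\label{stable}
Assume A1--A5, and let $z\in\C_+$. The system
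\begin{equation}\label{scalar}
\tilde X=\varphi_{T_n}(X),\qquad X=\varphi_{W_n}(\tilde X)
\end{equation}
has a unique solution $(X_n(z),\tilde X_n(z))$ in $\cC_z^2$. For uniformly bounded $A=A_n$, almost surely,
\[
\Theta_n^A(z)+\frac1{nz}\,\E\tr\Big(A\big(I+X_n(z)\,T_n^{1/2}\bS T_n^{1/2}\big)^{-1}\Big)\longrightarrow0.
\]
\end{thm}

The kernel of \eqref{classical} therefore keeps its form, with $T_n$ replaced by $T_n^{1/2}\bS T_n^{1/2}$. In two situations it depends on the spectra alone.

\begin{crl}\label{limit}
Assume A1--A5, $n/N\to c$, $F^{T_n}\Rightarrow H$ and $F^{W_n}\Rightarrow D$. Suppose that $\gamma=1$, or that $T_n$ and $W_n$ are diagonal. Let $g$ be a bounded Borel function, continuous $H$-almost everywhere. For $z\in\C_+$, almost surely,
\[
\Theta_n^g(z)\to\Theta^g(z)=-\frac1z\int\E\Big[\frac{g(\tau)}{1+\tau SX}\Big]dH(\tau),
\]
where $(X,\tilde X)$ is the unique solution in $\cC_z^2$ of
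\[
X^\gamma=\int\E\Big[\Big(\frac{-\delta/z}{1+\delta S\tilde X}\Big)^\gamma\Big]dD(\delta),\qquad
\tilde X^\gamma=c\int\E\Big[\Big(\frac{-\tau/z}{1+\tau SX}\Big)^\gamma\Big]dH(\tau).
\]
\end{crl}

Both results are proved in Appendix \ref{apxC}. For $\gamma=1$, eliminating $\tilde X$ gives \eqref{classical}. Bounded $12^{th}$ moments imply Lindeberg's condition, so we recover the theorem of \cite{Oriol}. The condition on $g$ cannot be dropped, since a jump at an atom of $H$ can prevent even $\frac1n\tr g(T_n)$ from converging. For $\gamma<1$, diagonal matrices and $g=1$, we are in the setting of \cite{BDG}.

\begin{rmk}[Explicit shrinkage formula]
For real $g$ in Corollary \ref{limit}, let $F$ and $h^g\,dF$ be the measures with Stieltjes transforms $\Theta^1$ and $\Theta^g$. By the differentiation theorem for Poisson integrals, $\Im\Theta^g(\lambda+iv)/\Im\Theta^1(\lambda+iv)\to h^g(\lambda)$ as $v\downarrow0$, for $F$-almost every $\lambda$. At such a point $\lambda>0$, if $X(\lambda+iv)$ has a limit $\check X\in\C_+$, dominated convergence gives
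\[
h^g(\lambda)=\int g(\tau)\,\E\Big[\frac{\tau S}{|1+\tau S\check X|^2}\Big]dH(\tau)\Big/\int\E\Big[\frac{\tau S}{|1+\tau S\check X|^2}\Big]dH(\tau).
\]
For $S=1$ and $g(\tau)=\tau^{\pm1}$, these are the covariance and precision formulas of \cite{Oriol}.
\end{rmk}

\section{Sharpness of the results}\label{sharp}

\begin{ppt}\label{optimal}
Let $N=n$ and $W_n=I$. Let $x_{ij}$ equal $1$ and $-1$ with probability $1/(2n)$ each, and $0$ otherwise.
\begin{itemize}
\item[(i)] If $T_n=I$, then $\liminf_n n\Var\Theta_n^I(-s)>0$ for every $s>0$.
\item[(ii)] For even $n$, let $T_n=I_{n/2}\otimes T_0$, where $T_0$ is $\frac12\left(\begin{smallmatrix}2&0\\0&1\end{smallmatrix}\right)$ or $\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. These two choices have the same spectrum. The two sequences $\E F^{B_n}$ have no common limit point, and the law given by \eqref{classical} is a limit point of neither.
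\end{itemize}
\end{ppt}

See Appendix \ref{apxD} for the proof. Here $Z_n$ has centered entries of unit variance, and the premise of \eqref{rate} holds for every $p$. By (i), no deterministic approximation has $L^2$ error $o(n^{-1/2})$ on these classes. Part (ii) is an instance of the phenomenon found in \cite{Male}: a formula in terms of $c,H,D$ and the noise law cannot replace \eqref{fixed}.

\section{Conclusion}
A single distributional equation governs the shrinkage functionals of the weighted sample covariance, for light-tailed, sparse and infinite-variance noise. Several questions remain. We do not know the optimal rate for $p<4/3$, and we have not optimized the power of $\eta$. Continuity of the solution up to the real axis is not proved here. Finally, our formulas are oracle formulas, and estimating them from the data is a separate problem.

\section{Appendix: Proof of Theorem \ref{main}}\label{apxA}

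\subsection{Linearization and existence}
Set $d=n+N$ and $K=T^{1/2}\oplus W^{1/2}$. For an $n\times N$ array $x$, let $L(x)=\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$. We also work on direct sums of copies of $\C^d$, called blocks, on which $K$ acts block by block. The subscript $[1]$ denotes the first diagonal block of a matrix.

For a matrix $L$ with $\Im L\le0$, define $\cG(L)=(KLK-\zeta)^{-1}$. Then $\|\cG(L)\|\le1/\eta$ and $\Im\cG(L)>0$. The resolvent identity gives
\begin{equation}\label{rank}
\|\cG(L)-\cG(L')\|_1\le\rank(L-L')\min\big(2/\eta,\ \|L-L'\|/\eta^2\big).
\end{equation}
The upper left $n\times n$ corner of $\cG(L(x))$ is $\zeta(B_n-z)^{-1}$. With $\Sigma=\zeta(\bX\oplus\tilde\bX)$, we also have
\begin{equation}\label{star}
\cG_\star:=\cG(-\Sigma)=\zeta\big(Q_T(\bX)\oplus Q_W(\tilde\bX)\big).
\end{equation}
The same identity, for any $\mathbf D$ with entries in $\overline\Hz$, shows that $Q_U(\mathbf D)$ is well defined and that
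\begin{equation}\label{Rbound}
|R_U(\mathbf D)_{kk}|\le\frac{U_{kk}}{|\zeta|\eta},\qquad R_U(\mathbf D)_{kk}\in\Hz\ \text{ if }U_{kk}>0.
\end{equation}

Suppose that the entries of $\mathbf D$ lie in $\cC_z$, and let $w=Q_U(\mathbf D)U^{1/2}e_k$. Then $R_U(\mathbf D)_{kk}$ is the complex conjugate of $w^*Q_U(\mathbf D)^{-1}w$, which belongs to $-z\cC_z$. The conjugate of this cone is $\cC_z$. So the right side of \eqref{fixed} is a self-map of the set of $d$-tuples of laws on $\cC_z\cap\{|w|\le1/(|\zeta|\eta)\}$. This set is convex and weakly compact. The map is weakly continuous, since the sums in \eqref{poisson} are almost surely finite. The Schauder--Tychonoff theorem provides a solution.

\subsection{Random lifts and uniqueness}
Let $x$ be an array with independent entries. Its \emph{$m$-lift} $L^{(m)}(x)$ is a Hermitian matrix on $m$ blocks. For blocks $\mu,\nu\le m$ and indices $i\le n$, $j\le N$, the position $((\mu,i),(\nu,n+j))$ is selected with probability $1/m$. A selected position receives a copy of $x_{ij}$, and the transposed position receives its conjugate. All choices are independent, and the other entries vanish.

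Fix $\ell\ge1$. Set $\hat x_{ij}=x_{ij}\one_{|x_{ij}|\le\ell}$ and $\beta_\ell=\sum_{i,j}\Prob(|x_{ij}|>\ell)$.

\begin{lem}\label{lift}
Let $\cG_\star$ be built from any solution of \eqref{fixed}. If $f$ is $1$-Lipschitz for the trace norm, then
\[
\limsup_{m\to\infty}\big|\E f\big(\cG(L^{(m)}(\hat x))_{[1]}\big)-\E f(\cG_\star)\big|\le4\beta_\ell/\eta.
\]
\end{lem}

\begin{proof}
Write $\Sigma=\Sigma^\le+\Sigma^>$, according to whether the copy of $x_{ij}$ in \eqref{poisson} has modulus at most $\ell$ or not. The two parts are independent by Poisson thinning, and $\E\rank\Sigma^>\le2\beta_\ell$. Form $\tilde L$ by subtracting an independent copy of $\Sigma^>$ from each diagonal block of $L^{(m)}(\hat x)$. The sum of the trace norms of the diagonal blocks of a matrix is at most its trace norm. The blocks are exchangeable, so \eqref{rank} gives
\[
\E\big\|\cG(\tilde L)_{[1]}-\cG(L^{(m)}(\hat x))_{[1]}\big\|_1\le4\beta_\ell/\eta.
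\]
It remains to show that $\cG(\tilde L)_{[1]}$ converges in law to $\cG_\star$.

Consider the following Galton--Watson tree of blocks. For each $(i,j)$, a block has a Poisson$(1)$ number of children whose coordinate $n+j$ is joined to its coordinate $i$. It has an independent Poisson$(1)$ number of children whose coordinate $i$ is joined to its coordinate $n+j$. Each such edge carries an independent copy of $\hat x_{ij}$. Cut the tree at depth $r$, and let $L_r$ be its Hermitian weighted adjacency matrix, minus an independent $\Sigma^>$ on each block, minus an independent $\Sigma^\le$ on each block of depth $r$.

Suppose that a leaf with resolvent $\cG'$ is joined by an entry $x$ from its coordinate $v$ to the coordinate $u$ of its parent. By the Schur complement formula, eliminating the leaf adds $-|x|^2(K\cG'K)_{vv}\,e_ue_u^*$ to the matrix of the parent. Equations \eqref{poisson}, \eqref{fixed} and \eqref{star} now show, by induction from depth $r$, that the root block of $\cG(L_r)$ has the law of $\cG_\star$.

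Explore the lift from block $1$, with $n,N,r$ fixed. The binomial offspring numbers converge in total variation to Poisson ones, and the probability of meeting a block twice tends to $0$. With probability tending to $1$ we can therefore embed the tree in the lift, so that $\tilde L$ and $L_r$ agree on all rows and columns of blocks of depth less than $r$.

On this event, let $\chi$ be the embedding multiplied by $1-k/r$ on the blocks of depth $k$. It intertwines the two actions of $K$, so
\[
\cG(\tilde L)\chi-\chi\cG(L_r)=\cG(\tilde L)K(\chi L_r-\tilde L\chi)K\cG(L_r).
\]
The matrix $\chi L_r-\tilde L\chi$ is supported on the edges of the tree, and its entries have modulus at most $\ell/r$. If $\Delta_r$ is the largest degree of a block in the tree, the two root blocks thus differ by at most $\ell\Delta_r/(r\eta^2)$ in norm. For each $\epsilon>0$,
\[
\Prob(\Delta_r>\epsilon r)\le\sum_{k\le r}(2nN)^k\,\Prob\big(\mathrm{Poisson}(2nN)+1>\epsilon r\big)\underset{r\to\infty}{\longrightarrow}0,
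\]
because Poisson tails are superexponential. Let $m\to\infty$ and then $r\to\infty$.
\end{proof}

The lift does not depend on the chosen solution, and $\beta_\ell\to0$ as $\ell\to\infty$. Hence all solutions give the same law to $\cG_\star$. By \eqref{fixed} and \eqref{star}, the solution is unique.

\subsection{Adding one entry}
In this subsection and the next, $\eta=1$, $K$ is invertible, $\|A\|\le1$, and $C$ denotes absolute constants. For a Hermitian matrix $L$, write
\[
\cG=\cG(L),\qquad G=K\cG K,\qquad P=K\cG A\cG K,\qquad y_u=\Im G_{uu},\qquad\xi_u=(G_{uu},P_{uu}).
\]
Since $\Im\cG=\cG\cG^*=\cG^*\cG$, we have $\|\cG Ke_u\|^2=\|e_u^*K\cG\|^2=y_u\in(0,1]$. Row $u$ and column $u$ of $G$ and of $P$ therefore have norm at most $\sqrt{y_u}$. Define
\[
o_{uv}=\big(|G_{uv}|+|G_{vu}|+|P_{uv}|+|P_{vu}|\big)\big(y_u^{-1/2}+y_v^{-1/2}\big),\qquad
w_v=\sum_k\frac{|G_{kv}|^2+|P_{kv}|^2}{y_k}.
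\]
On $m$ blocks, these norm bounds and the Cauchy--Schwarz inequality give, for all $\mu,\nu$,
\begin{equation}\label{ward}
\sum_{i,j}o_{(\mu,i),(\nu,n+j)}\le8d^{3/2},\qquad\sum_vw_v\le2md.
\end{equation}

Each $\xi_u$ belongs to the convex set
\[
\mathcal D=\{(r,s)\in\C^2:\ \Im r>0,\ |r|^2\le\Im r,\ |s|\le\Im r\}.
\]
Let $\rho$ be the path metric on $\mathcal D$ with length element $(|dr|+|ds|)/\sqrt{\Im r}$. For $\xi=(r,s)$ and $\xi'=(r',s')$, write $y=\Im r$ and $y'=\Im r'$. Integration along the segment gives
\begin{equation}\label{metric}
\rho(\xi,\xi')\le2\,\frac{|r-r'|+|s-s'|}{\sqrt y+\sqrt{y'}}\le4.
\end{equation}
For $a\ge0$, set
\[
\Lambda=1-arr',\qquad\psi_a(\xi,\xi')=\frac{a(r's+rs')}\Lambda.
\]
Taking the imaginary part of $ar-1/r'$ shows that $|\Lambda|\ge ay|r'|+y'/|r'|$. Hence
\begin{equation}\label{Lambda}
|\Lambda|\ge\max\big(ay|r'|,\ \sqrt{y'},\ 2\sqrt{ayy'}\big),
\end{equation}
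and the same holds with $\xi$ and $\xi'$ exchanged.

\begin{lem}\label{kernel}
For all points of $\mathcal D$,
\begin{gather*}
|\psi_a(\xi_1,\xi')-\psi_a(\xi_2,\xi')|\le C\min(a,\sqrt a)\,\rho(\xi_1,\xi_2),\\
|\psi_a(\xi_1,\xi_1')-\psi_a(\xi_2,\xi_1')-\psi_a(\xi_1,\xi_2')+\psi_a(\xi_2,\xi_2')|\le Ca\,\rho(\xi_1,\xi_2)\,\rho(\xi_1',\xi_2').
\end{gather*}
\end{lem}

\begin{proof}
We have $\partial_s\psi_a=ar'/\Lambda$ and $\partial_r\psi_a=(a^2r'^2s+as')/\Lambda^2$. By \eqref{Lambda}, both are bounded by
\[
2a\sqrt{y'}/|\Lambda|\le2\min(a,\sqrt a)/\sqrt y.
\]
The mixed derivatives are
\[
\partial_s\partial_{s'}\psi_a=0,\qquad\partial_s\partial_{r'}\psi_a=\partial_r\partial_{s'}\psi_a=\frac a{\Lambda^2},\qquad\partial_r\partial_{r'}\psi_a=\frac{2a\psi_a}{\Lambda^2}.
\]
By \eqref{Lambda}, $|\psi_a|\le2$ and $|\Lambda|^2\ge\sqrt{yy'}$. So the mixed derivatives are bounded by $4a/\sqrt{yy'}$. Integrate along one path for the first claim, and over a product of two paths for the second.
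\end{proof}

\begin{lem}\label{entry}
Let $u\ne v$, $x\in\C$ and $V=xe_ue_v^*+\bar xe_ve_u^*$. Mark with a superscript $+$ the quantities associated with $L+V$. Then:
\begin{itemize}
\item[(a)] $\big|\tr A(\cG^+-\cG)-\psi_{|x|^2}(\xi_u,\xi_v)+xP_{vu}+\bar xP_{uv}\big|\le C\min(|x|^2,|x|)\,o_{uv}$.
\item[(b)] $\rho(\xi_u,\xi_u^+)+\rho(\xi_v,\xi_v^+)+|o_{uv}-o_{uv}^+|\le C\min(|x|,1)$.
\item[(c)] $\big(\sum_k\rho(\xi_k,\xi_k^+)\big)^2\le C|x|^2(w_u+w_v)$.
\item[(d)] If $|x|\le1$, then $w_u+w_v\le C(w_u^++w_v^+)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Assume $x\ne0$, and take $a=|x|^2$, $\xi=\xi_u$, $\xi'=\xi_v$. Let $J=(e_u,e_v)$, and set $\mathsf v=J^*VJ$, $\mathsf g=J^*GJ$, $\mathsf p=J^*PJ$. The Woodbury formula gives, with $\mathsf t=(\mathsf v^{-1}+\mathsf g)^{-1}$,
\[
\tr A(\cG^+-\cG)=-\tr(\mathsf t\mathsf p),\qquad\cG KJ\mathsf t=\cG^+KJ\mathsf v.
\]
Split $\mathsf g$ into its diagonal part $\mathsf g_0$ and its off-diagonal part $\mathsf g_1$. Then
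\[
\mathsf t_0:=(\mathsf v^{-1}+\mathsf g_0)^{-1}=\frac1\Lambda\begin{pmatrix}-ar'&x\\\bar x&-ar\end{pmatrix},\qquad\mathsf t=\mathsf t_0-\mathsf t\mathsf g_1\mathsf t_0.
\]
It follows that
\[
-\tr(\mathsf t\mathsf p)=\psi_a(\xi,\xi')-\frac{xP_{vu}+\bar xP_{uv}}\Lambda+\tr\big(\mathsf g_1\,(\mathsf t_0J^*K\cG)\,A\,(\cG^+KJ\mathsf v)\big).
\]
The last factor has norm at most $|x|$. Both $|1/\Lambda-1|$ and the norm of the first row of $\mathsf t_0J^*K\cG$ are at most
\[
\frac{a|r'|\sqrt y+|x|\sqrt{y'}}{|\Lambda|}\le\frac32\min(|x|,y^{-1/2})\le\frac32\min(|x|,1)\,y^{-1/2},
\]
where we used \eqref{Lambda}. The second row satisfies the same bound with $y'$ in place of $y$. This proves (a).

For the other parts, the resolvent identity gives
\begin{equation}\label{GP}
G^+-G=-GVG^+,\qquad P^+-P=-GVP^+-PVG^+.
\end{equation}

(b) By \eqref{GP}, the two coordinates of $\xi_u$ move by at most $3|x|\sqrt{y_u}$ in total, and likewise for $\xi_v$. With \eqref{metric}, this bounds the two distances. Next, $\|\cG^+Ke_u-\cG Ke_u\|\le|x|\sqrt{y_u}$. The unit vector $q_u=\cG Ke_u/\sqrt{y_u}$ therefore moves by at most $2\min(|x|,1)$, and so does $\cG$ in norm. This controls the change in
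\[
G_{vu}/\sqrt{y_u}=e_v^*Kq_u\quad\text{and}\quad P_{vu}/\sqrt{y_u}=e_v^*K\cG Aq_u.
\]
The other six terms of $o_{uv}$ are handled by taking adjoints or exchanging $u$ and $v$.

(c) By \eqref{metric} and \eqref{GP}, $\rho(\xi_k,\xi_k^+)$ is at most
\[
2|x|\,\frac{|G_{ku}|+|P_{ku}|}{\sqrt{y_k}}\,\big(|G^+_{vk}|+|P^+_{vk}|\big)
\]
plus the same term with $u$ and $v$ exchanged. The rows of $G^+$ and $P^+$ have norm at most $1$. Sum over $k$ and apply Cauchy--Schwarz.

(d) Use \eqref{GP} with the roles of $L$ and $L+V$ exchanged. It bounds $|G_{ku}|+|G_{kv}|+|P_{ku}|+|P_{kv}|$ by $C$ times the same sum for $L+V$. Moreover $\sqrt{y_k^+}\le(1+|x|)\sqrt{y_k}$, so $1/y_k\le4/y_k^+$.
\end{proof}

\subsection{Interpolation between the model and its lift}

\begin{ppt}\label{interp}
Suppose that the independent entries of $x$ satisfy
\[
\E\min(|x_{ij}|^2,1)\le\sigma_0\le\tfrac12,\qquad\E\min(|x_{ij}|^2,|x_{ij}|)+|\E x_{ij}|\le\sigma_1,\qquad\E|x_{ij}|^2\le\sigma_2.
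\]
Then, for every $m$,
\[
\big\|\E\,\cG(L(x))-\E\,\cG(L^{(m)}(x))_{[1]}\big\|_1\le Cd^2\big(\sigma_1(d^{-1/2}+\sqrt{\sigma_0})+\sigma_2^2\big).
\]
By continuity, the bound also holds when $K$ is singular.
\end{ppt}

\begin{proof}
Let $A=I_m\otimes A_0$ with $\|A_0\|\le1$. For $t\in[0,1]$, define $L_t$ like the lift, but with selection probabilities
\[
p_{\mu\nu}=(1-t)\one_{\mu=\nu}+t/m.
\]
Thus $L_0$ is a direct sum of $m$ independent copies of $L(x)$, and $L_1$ is the lift. Let $\Phi(t)=\E\tr(A\cG(L_t))$. By duality and exchangeability of the blocks, it suffices to bound $|\Phi'(t)|/m$ by the claimed quantity. The matrix $(p_{\mu\nu})$ is doubly stochastic, and its derivative in $t$ satisfies
\[
|\dot p_{\mu\nu}|\le1,\qquad\sum_{\mu,\nu}\dot p_{\mu\nu}=0,\qquad\sum_{\mu,\nu}|\dot p_{\mu\nu}|\le2m.
\]

\emph{Step 1: the derivative.} Fix $t$ and write $L=L_t$. Consider a position $e=(u,v)$, with $u=(\mu,i)$ and $v=(\nu,n+j)$. Let $L_e$ be the entry at $e$, and let $L^e$ be the matrix with this entry and its conjugate set to zero.

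The expectation is affine in the selection probability of each position. Hence $\Phi'(t)=\sum_e\dot p_{\mu\nu}D_e$, where $D_e$ is the expected change of $\tr(A\cG)$ when an independent copy of $x_{ij}$ is inserted in $L^e$ at $e$. Put $\bar\psi_{ij}=\E\,\psi_{|x_{ij}|^2}$, a deterministic symmetric function on $\mathcal D^2$. Lemma \ref{entry}(a) gives
\[
\big|D_e-\E\,\bar\psi_{ij}(\xi_u(L^e),\xi_v(L^e))\big|\le C\sigma_1\,\E\,o_{uv}(L^e).
\]
We now replace $L^e$ by $L$ on both sides. By Lemmas \ref{kernel} and \ref{entry}(b), this costs at most $C\sigma_1\E\min(|L_e|,1)\le C\sigma_1\sqrt{\sigma_0}$. Summing with \eqref{ward}, we obtain
\begin{equation}\label{step1}
|\Phi'(t)-\E f(L,L)|\le Cmd^2\sigma_1(d^{-1/2}+\sqrt{\sigma_0}),
\end{equation}
where $f(L,L')=\sum_e\dot p_{\mu\nu}\,\bar\psi_{ij}(\xi_u(L),\xi_v(L'))$.

\emph{Step 2: decorrelation.} Let $L'$ be an independent copy of $L$. The law of $(\xi_u(L),\xi_v(L'))$ does not depend on $\mu,\nu$, so $\E f(L,L')=0$. We compare this with $\E f(L,L)$ by the resampling argument of \cite{Chatterjee}.

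Number the positions $e=1,2,\dots$. Let $L^{(e)}$ be $L$ with position $e$ taken from $L'$, and let $L^{\le e}$ be $L$ with all positions up to $e$ taken from $L'$. Telescoping gives
\[
\E f(L,L)=\sum_e\E\big[f(L,L^{\le e-1})-f(L,L^{\le e})\big].
\]
Exchanging $L_e$ and $L'_e$ preserves the joint law, sends $L$ to $L^{(e)}$, and swaps $L^{\le e-1}$ with $L^{\le e}$. Therefore
\[
\E f(L,L)=\frac12\sum_e\E\big[f(L,L^{\le e-1})-f(L,L^{\le e})-f(L^{(e)},L^{\le e-1})+f(L^{(e)},L^{\le e})\big].
\]

Define the pseudometric $\varrho(L,L')=\sum_k\rho(\xi_k(L),\xi_k(L'))$. By Lemma \ref{kernel}, the last bracket is at most
\[
C\sigma_2\,\varrho(L,L^{(e)})\,\varrho(L^{\le e-1},L^{\le e})
\]
in modulus. The two random factors have the same law. Cauchy--Schwarz and the triangle inequality through $L^e$ give
\[
|\E f(L,L)|\le C\sigma_2\sum_e\E\,\varrho(L,L^e)^2.
\]
The entry $L_e$ is independent of $L^e$, with $\E|L_e|^2\le p_{\mu\nu}\sigma_2$ and $\Prob(|L_e|\le1)\ge1/2$. Parts (c) and (d) of Lemma \ref{entry} thus yield
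\[
\E\,\varrho(L,L^e)^2\le Cp_{\mu\nu}\sigma_2\,\E[w_u(L^e)+w_v(L^e)]\le Cp_{\mu\nu}\sigma_2\,\E[w_u(L)+w_v(L)].
\]
The sum of $p_{\mu\nu}$ over the positions that contain a given coordinate is at most $d$. By \eqref{ward}, $|\E f(L,L)|\le Cmd^2\sigma_2^2$. Together with \eqref{step1}, this proves the claim.
\end{proof}

\subsection{End of the proof}
We return to general $\eta$, and set $\theta=\min(\eta,1)$. Constants may now depend on $\kappa$. If $\kappa/(n\theta^2)>1/2$, then $\varepsilon_n\theta^{-4}\ge(2\kappa)^{-1/2}$, and \eqref{bias} follows from $\|\cG\|\le1/\eta$.

Otherwise, fix $\ell\ge1$. Replacing $(L,\zeta)$ by $(L/\eta,\zeta/\eta)$ multiplies $\cG$ by $\eta$. By A3, Proposition \ref{interp} applies to $\hat x/\eta$ with
\[
\sigma_0=\frac\kappa{n\theta^2},\qquad\sigma_1=\frac{2(\kappa+\omega_1(\ell))}{n\theta^2},\qquad\sigma_2=\frac{\kappa+\omega_2(\ell)}{n\theta^2}.
\]
By \eqref{rank}, $\E\|\cG(L(x))-\cG(L(\hat x))\|_1\le4\beta_\ell/\eta$. Let $m\to\infty$ and apply Lemma \ref{lift} to linear functions $f$. We get
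\[
\frac\eta n\big\|\E\,\cG(L(x))-\E\,\cG_\star\big\|_1\le\frac{8\beta_\ell}n+C\,\frac{1+\omega_1(\ell)}{\sqrt n\,\theta^3}+C\,\frac{1+\omega_2(\ell)^2}{n\,\theta^4}.
\]
Here $\beta_\ell/n\le\kappa n\max_{i,j}\Prob(|x_{ij}|>\ell)$. Taking the infimum over $\ell$ and the upper left corner proves \eqref{bias}.

For the fluctuations we use the bounded difference argument of \cite{BCC2}. Changing one column of $x$ changes $L(x)$ by a matrix of rank at most two. By \eqref{rank}, it changes $\Theta_n^A(z)$ by at most $4\|A\|/(n|\zeta|\eta)$. McDiarmid's inequality for the real and imaginary parts gives \eqref{deviation}. The last assertion follows from the Borel--Cantelli lemma with $t=n^{1/4}$. \qed

\section{Appendix: Proof of Theorem \ref{shrink}}\label{apxB}

Fix $n$. The upper left $n\times n$ corner of $\zeta^{-1}\E\,\cG(L^{(m)}(\hat x))_{[1]}$ is an expected diagonal block of the resolvent, at $z$, of a non-negative matrix. It is therefore the Stieltjes transform of a non-negative matrix measure on $[0,\infty)$ of mass $I$. Take vague limits along subsequences, first as $m\to\infty$ and then as $\ell\to\infty$. By Lemma \ref{lift}, the limit $\bF_n$ has Stieltjes transform $M_n$.

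For $z=-s<0$, the laws $\tilde\pi_j$ are supported in $[0,1/s]$. Hence $\bX\to0$ in probability as $s\to\infty$, and $sM_n(-s)\to I$. So $\bF_n$ has mass $I$. Positivity shows that $h_n^A$ exists and that $|h_n^A|\le\|A\|$.

Equation \eqref{overlap} is exact for $f=1$. By Theorem \ref{main}, it holds almost surely for all $f(\lambda)=1/(\lambda+s)$ with $s>0$ rational. These functions span a dense subspace of $C([0,\infty])$, and both functionals in \eqref{overlap} have norm at most $\|A\|$. This proves \eqref{overlap}. To obtain \eqref{loss}, expand the square and apply \eqref{overlap} to $(f^2,I)$ and to $(f,A)$. \qed

\section{Appendix: Proof of Theorem \ref{stable} and Corollary \ref{limit}}\label{apxC}

Fix $z\in\C_+$. Applying \eqref{rank} to one diagonal entry at a time gives
\begin{equation}\label{cont}
\|Q_U(\mathbf D)-Q_U(\mathbf D')\|_1\le C_z\sum_k\min(|\mathbf D_k-\mathbf D_k'|,1).
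\end{equation}
The same bound then holds for $\sum_k|R_U(\mathbf D)_{kk}-R_U(\mathbf D')_{kk}|$.

\subsection{The scalar system}
The images of $\overline\Hz$ and $\cC_z$ under $w\mapsto w^\gamma$ are convex sectors. So $\varphi_U$ maps each of these two sets into itself. By \eqref{Rbound}, it is holomorphic in $\Hz$ and satisfies
\begin{equation}\label{phibound}
|\varphi_U(w)|\le\frac1{|\zeta|\eta}\Big(\frac1N\sum_kU_{kk}^\gamma\Big)^{1/\gamma}=\frac{|\zeta|}\eta\,|\varphi_U(0)|.
\end{equation}
By \eqref{cont}, the maps $\varphi_{T_n}$ and $\varphi_{W_n}$ are equicontinuous on $\overline\Hz$, and they are uniformly bounded. Brouwer's theorem gives a solution of \eqref{scalar} in $\cC_z^2$. The next lemma gives uniqueness, both for \eqref{scalar} and for its limits as $n\to\infty$.

\begin{lem}\label{schwarz}
Let $\varphi,\tilde\varphi$ be continuous self-maps of $\overline\Hz$, holomorphic in $\Hz$. Suppose that $|\varphi|\le C|\varphi(0)|$ and $|\tilde\varphi|\le C|\tilde\varphi(0)|$ for some $C$. Then the system $\tilde X=\varphi(X)$, $X=\tilde\varphi(\tilde X)$ has at most one solution in $\cC_z^2$.
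\end{lem}

\begin{proof}
This is clear if one of the maps is constant. Otherwise both send $\Hz$ into $\Hz$ by the open mapping theorem, and $\varphi(0)\ne0$. So $(0,0)$ is not a solution. Since $\cC_z\setminus\{0\}\subset\Hz$, every solution has $X\in\Hz$. The map $\tilde\varphi\circ\varphi$ is bounded, so it is not the identity. By the Schwarz lemma it has at most one fixed point in $\Hz$.
\end{proof}

\subsection{Reduction of the distributional equation}
By Theorem \ref{main}, it suffices to prove
\begin{equation}\label{goal}
\frac1n\big\|M_n(z)-\E\,Q_T(X_n(z)\bS)\big\|_1\to0.
\end{equation}
Let $(\pi_i,\tilde\pi_j)$ solve \eqref{fixed}. From any subsequence we can extract another along which:
\begin{itemize}
\item $\varphi_{T_n}\to\varphi$ and $\varphi_{W_n}\to\tilde\varphi$, locally uniformly on $\overline\Hz$;
\item $\frac1N\sum_i\pi_i\Rightarrow\pi$ and $\frac1N\sum_j\tilde\pi_j\Rightarrow\tilde\pi$, on a fixed compact subset of $\cC_z$.
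\end{itemize}
By \eqref{phibound} and Lemma \ref{schwarz}, $(X_n,\tilde X_n)$ then converges to the unique solution of the limiting system. Define $X_*,\tilde X_*\in\cC_z$ by
\[
X_*^\gamma=\int r^\gamma d\tilde\pi(r),\qquad\tilde X_*^\gamma=\int r^\gamma d\pi(r).
\]

\emph{Step 1: the limit law of $\bX_i$.} Let $k_{ij}(t)=N\E[1-e^{-t|x_{ij}|^2}]$. These functions are monotone, so A5 still holds with a supremum over $t\le t_0$ inside the sum. A diagonal argument gives sets $I_n$ of $n-o(n)$ rows such that, for every $t_0$,
\[
\max_{i\in I_n}\frac1N\sum_j\sup_{t\le t_0}|k_{ij}(t)-t^\gamma|\to0.
\]
Identify $w=w_1-w_2/z\in\cC_z$ with $(w_1,w_2)\in\R_+^2$, and write $s\cdot w=s_1w_1+s_2w_2$. For $s\in\R_+^2$, equation \eqref{poisson} gives, uniformly in $i\in I_n$,
\[
-\log\E e^{-s\cdot\bX_i}=\frac1N\sum_j\int k_{ij}(s\cdot r)\,d\tilde\pi_j(r)\longrightarrow\int(s\cdot r)^\gamma d\tilde\pi(r).
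\]
The limit is continuous at $s=0$. By the continuity theorem, $\bX_i$ converges in law to a variable $X^\circ$ with values in $\cC_z$, uniformly in $i\in I_n$. We can therefore couple $\bX$ with a diagonal matrix $\bX^\circ$ of independent copies of $X^\circ$, so that
\begin{equation}\label{couple}
\frac1n\sum_i\E\min(|\bX_i-\bX_i^\circ|,1)\to0.
\end{equation}

\emph{Step 2: replacing $X^\circ$ by $X_*S$.} The formula for $\E e^{-s\cdot X^\circ}$ extends analytically to $\Re s_1,\Re s_2>0$. For $t>0$, the choice $s=(-it\zeta,\,it/\zeta)$ gives
\[
\E e^{it\zeta X^\circ}=\exp\big(-(-it\zeta X_*)^\gamma\big)=\E e^{it\zeta X_*S}.
\]
Integrate against $t^ke^{-t}dt$. The laws of $X^\circ$ and $X_*S$ then give the same integral to every polynomial in $(1-i\zeta w)^{-1}$. This variable maps $\Hz$ conformally onto a disc. By dilation and Taylor expansion, every bounded function that is continuous on $\overline\Hz$ and holomorphic in $\Hz$ is a bounded pointwise limit of such polynomials on $\overline\Hz$. The two laws therefore agree on all these functions.

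The entries of $Q_T(\mathbf D)$ and the powers $(R_T(\mathbf D)_{ii})^\gamma$ are functions of this kind in each $\mathbf D_k$. Replacing one coordinate at a time, their expectations are the same for $\mathbf D=\bX^\circ$ and for $\mathbf D=X_*\bS$.

\emph{Step 3: identification of $X_*$.} Combining Step 2 with \eqref{cont} and \eqref{couple}, we obtain $\frac1n\|M_n(z)-\E\,Q_T(X_*\bS)\|_1\to0$ and
\[
\tilde X_*^\gamma=\lim\frac1N\sum_i\E\big[(R_T(\bX)_{ii})^\gamma\big]=\varphi(X_*)^\gamma.
\]
The same argument for the columns gives $X_*=\tilde\varphi(\tilde X_*)$. By uniqueness, $X_n\to X_*$. Now \eqref{cont} gives \eqref{goal} along the extracted subsequence, and hence along the whole sequence. This proves Theorem \ref{stable}. \qed

\subsection{Proof of Corollary \ref{limit}}
In both cases of the corollary,
\[
\varphi_{T_n}(w)^\gamma=\frac nN\int\E\Big[\Big(\frac{-\tau/z}{1+\tau Sw}\Big)^\gamma\Big]dF^{T_n}(\tau),
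\]
and the same formula holds for $W_n$ without the factor $n/N$. Since $|1+\tau Sw|\ge\eta/|\zeta|$, the integrand is bounded and continuous in $\tau\in[0,1]$. So the two maps converge, locally uniformly by equicontinuity. By Lemma \ref{schwarz}, $(X_n,\tilde X_n)$ converges to the unique solution of the stated system. Finally,
\[
\frac1n\E\tr\big(g(T)Q_T(X_n\bS)\big)=-\frac1z\int\E\Big[\frac{g(\tau)}{1+\tau SX_n}\Big]dF^{T_n}(\tau).
\]
This tends to $\Theta^g(z)$, because $g$ is bounded and continuous $H$-almost everywhere. \qed

\section{Appendix: Proof of Proposition \ref{optimal}}\label{apxD}

(i) Let $\mathcal F=\tr(B_n+s)^{-1}$, and let $x_1$ be the first column of $x$. The conditional expectations of $\mathcal F-\E\mathcal F$ given the different columns are mutually orthogonal projections of it. Hence $\Var\mathcal F\ge n\Var\E[\mathcal F\mid x_1]$.

Let $Q=(B_n-x_1x_1^*+s)^{-1}$. Changing $x_1$ from $0$ to $\pm e_i$ lowers $\mathcal F$ by
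\[
\frac{(Q^2)_{ii}}{1+Q_{ii}}\ge\frac{Q_{ii}^2}{1+1/s}.
\]
We have $Q_{ii}\ge1/(Q^{-1})_{ii}$ and $\E(Q^{-1})_{ii}\le1+s$. Jensen's inequality then gives $\E Q_{ii}^2\ge(1+s)^{-2}$. The events that $x_1$ has no non-zero entry, and that it has exactly one, each have probability tending to $e^{-1}$. So $\Var\E[\mathcal F\mid x_1]$ stays bounded away from $0$, which proves (i).

(ii) Since $\E x_{ij}^2=\E x_{ij}^4=1/n$, a direct expansion gives
\[
\frac1n\E\tr B_n^2=\Big(\frac1n\tr T_n\Big)^2+\frac1n\tr T_n^2+\frac1n\sum_i(T_n)_{ii}^2+O(1/n).
\]
The first two terms form the second moment of the law given by \eqref{classical}. The third term equals $5/8$ for the first choice of $T_0$, and $9/16$ for the second.

Moreover, $\tr B_n^3\le\tr(xx^*)^3$, which is at most the number of closed walks of length six in the bipartite graph of non-zero entries. A walk on $k$ vertices uses at least $k-1$ distinct edges, so the expected number of such walks is $O(n)$. The third moments of $\E F^{B_n}$ are therefore bounded. Second moments pass to every limit point, and they distinguish the three cases. \qed

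\end{document}
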